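# Hessian-Similar Optimization with Nonconvex Clients: No Protocol Can Replace the Master

Claude

*Autonomous unpublished manuscript*

## Abstract

Can $m$ clients that resemble their mean on average do the work of one client that resembles it individually? Convex clients can. With average similarity $\bar\delta$ and a $\mu$-strongly convex mean, they need $O(\sqrt{\bar\delta/\mu}\log(1/\epsilon))$ full-participation rounds. We prove that nonconvex clients need
$$\Omega\Bigl(\frac{m^{1/4}}{\log m}\sqrt{\frac{\bar\delta}{\mu}}\,\log\frac1\epsilon\Bigr)$$
rounds. The bound holds in polynomial dimension for every randomized protocol, with unlimited local computation and arbitrary messages of polynomial length. Indefinite quadratic clients still admit the faster rate, so quadratics are not the worst case. The proof distributes a convex chain so that, at every point, all but a constant number of clients reproduce each link, yet no client knows where the chain leads. We also determine, within a factor $O(\log m)$, the round complexity for every participation cap and every quality of the master, in the high-dissimilarity regime. The previous gap was up to $m^{3/8}$, and its lower end held only for zero-respecting algorithms.

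## 1 Introduction

Hessian similarity saves communication in two ways. A single client whose curvature is within $\delta_a$ of the mean, called the master or anchor, can precondition every step. At full participation this takes $O(\sqrt{\delta_a/\mu}\log(1/\epsilon))$ rounds, even if the clients are nonconvex (Kovalev et al., 2022; Lin et al., 2023). Alternatively, the server can average many local solutions, forming what Wang (2026) calls a virtual master. This replaces $\delta_a$ by the average similarity $\bar\delta$, which can be $\sqrt m$ times smaller, but its analyses require convex clients (Jiang et al., 2024b; Wang, 2026).

Is that requirement an artifact? Wang's complexity map for $s$ clients per round leaves a gap of $\min\{\sqrt s,m^{3/4}/\sqrt s\}$ when only the mean is convex. Its lower bounds also restrict the vectors that an algorithm may form. We show that the requirement is real, for every protocol.

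**Results.** Put $\ell=\log(2+\delta_a/\bar\delta)=O(\log m)$ and $\delta_1=\min\{\delta_a,\bar\delta/\sqrt m\}$.

- *The anchor term is unavoidable (main result).* Every protocol needs $\Omega(\ell^{-1}\sqrt{\delta_a/\mu}\log(1/\epsilon))$ rounds, even at full participation and even when $\bar\delta=\delta_a/\sqrt m$ (Theorem 2).
- *Quadratics are polynomially easier.* A modified virtual master handles indefinite quadratics (Proposition 1). General clients are harder by a factor $\Omega(m^{1/4}/\log m)$ (Corollary 3).
- *Complexity map.* For $\delta_1\ge\mu$ and every cap $s$, the complexity is
$$\Bigl[\frac ms\sqrt{\frac{\delta_1}\mu}+\sqrt{\frac{\delta_a}\mu}\Bigr]\log\frac1\epsilon,$$
up to constants and a factor $\ell$ on the second term (Theorems 2 and 4).

## 2 Related work and scope

**Similarity-based methods.** Khaled and Jin (2023) use average similarity with convex clients. Lin et al. (2023) drop client convexity and route all steps through a master, whose deviation may be $\sqrt m\,\bar\delta$. Jiang et al. (2024a) and Tovmasyan et al. (2026) assume average similarity in their convex results and uniform similarity in their nonconvex results. Theorem 2 shows that this distinction matters already when the mean is strongly convex. Our upper bound combines gradient sliding (Kovalev et al., 2022; Bylinkin et al., 2024), the scheme of Monteiro and Svaiter (2013), and the outer loop of Allen-Zhu (2018).

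**Lower bounds and oracles.** Arjevani and Shamir (2015), Lin et al. (2023), and Wang (2026) split Nesterov's (2004) quadratic chain among clients and restrict the algorithm's operations. Arjevani and Shamir also prove an unrestricted bound for one round. By Proposition 1, no quadratic construction can give Theorem 2. We borrow flat-bottomed links and the direct sum over groups from Woodworth and Srebro (2016).

**Communication arguments.** We use round elimination (Miltersen et al., 1998). The clients' inputs overlap heavily, so its usual independence argument is unavailable. We replace that argument with Gaussian strong data processing, a tool used for other communication problems by Braverman et al. (2016) and Hadar et al. (2019).

## 3 Protocol model and accounting

Let $f=\frac1m\sum_if_i$ be $\mu$-strongly convex on $\mathbb R^d$. The $f_i$ are differentiable and may be nonconvex. For a known anchor $a$ and all $x,y$, assume
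$$\|\nabla(f_a-f)(x)-\nabla(f_a-f)(y)\|\le\delta_a\|x-y\|,\tag{1}$$
$$\frac1m\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\bar\delta^2\|x-y\|^2.\tag{2}$$
Since (2) implies (1) with constant $\sqrt m\,\bar\delta$, we take $0<\delta_a\le\sqrt m\,\bar\delta$. Equality means that nothing extra is assumed about the anchor. The goal is $\mathbb E f(\hat x)-f^\star\le\epsilon\Delta_0$, where $\Delta_0=f(0)-f^\star$ and $\epsilon\le1/2$.

Client $i$ knows all of $f_i$, and the server starts with no data. In each round the server adaptively selects at most $s$ clients and sends them arbitrary messages. They reply simultaneously with $B$ bits each. All parties have unlimited computation, memory, and randomness. The stopping time may be random.

Bounded messages cannot serve all scales. We therefore prove the lower bound on *normalized* instances: the clients are $C^\infty$, $\|\nabla^2f_i\|\le m\delta_a$, and all $\nabla f_i(0)$ equal one vector with norm in $[\frac12,2]$.

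The upper bounds use Wang's strict rounds, with one real vector in each direction per contact. On normalized instances they consist of a fixed number of maps with dimension-free Lipschitz constants. Their replies can thus be rounded to $O(d\log d)$ bits, with a constant depending on the other parameters. Theorem 2 covers such replies for all large $d$.

## 4 Two cases in which a virtual master works

For strongly convex clients and $\bar\delta\ge\mu$, Acc-S-DANE uses $O(\sqrt{\bar\delta/\mu}\log(1/\epsilon))$ full passes (Jiang et al., 2024b; Wang, 2026, Proposition 13). The same rate holds for indefinite quadratics if we average absolute-value preconditioners, in the spirit of Vecharynski and Knyazev (2013).

**Proposition 1 (indefinite quadratics).** If all clients are quadratic, then $O(\lceil m/s\rceil\sqrt{1+\bar\delta/\mu}\log(1/\epsilon))$ strict rounds suffice, for every $\delta_a$.

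*Proof.* Let $A_i$ and $A$ be the Hessians of $f_i$ and $f$. Put
$$H_i=(A_i^2+\bar\delta^2I)^{-1/2},\qquad P=\frac1m\sum_iH_i,\qquad X=A+\bar\delta I.$$
By (2), $\frac1m\sum_iA_i^2\preceq A^2+\bar\delta^2I$. The map $t\mapsto t^{-1/2}$ is operator convex and operator decreasing, so $P\succeq(A^2+2\bar\delta^2I)^{-1/2}\succeq X^{-1}/\sqrt2$.

Writing $X=(A_i+\bar\delta I)-(A_i-A)$ gives
$$\|H_iXu\|\le\sqrt2\|u\|+\|(A_i-A)u\|/\bar\delta.$$
Averaging yields $\|PX\|\le1+\sqrt2$, so $P\preceq(1+\sqrt2)X^{-1}$. The spectrum of $PA$ therefore lies in $[\mu/(\sqrt2(\mu+\bar\delta)),\,1+\sqrt2]$. Run Chebyshev iteration, using one pass for the gradient and one to apply $P$. $\square$

## 5 A round lower bound for arbitrary protocols

**Theorem 2 (arbitrary protocols).** There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$, $1\le s\le m$, $\min\{\delta_a,\bar\delta\}\ge\mu$, $\epsilon\le c/\ell^2$, $B\geq1$, and
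$$d\ge\Bigl(\frac{m\delta_a}{\mu\epsilon}\Bigr)^C\log(2B).$$
Suppose a protocol with $B$-bit replies has expected gap at most $\epsilon\Delta_0$ on every normalized instance. Then its worst-case expected number of rounds $\bar R$ satisfies
$$\bar R\ge\frac c\ell\sqrt{\frac{\delta_a}\mu}\,\log\frac1\epsilon.\tag{3}$$
If $\delta_1\ge\mu$, it also satisfies
$$\bar R\ge c\,\frac ms\sqrt{\frac{\delta_1}\mu}\,\log\frac1\epsilon.\tag{4}$$

The dimension condition allows replies far longer than a Hessian. The clients used for (3) are $O(\delta_a)$-smooth. On those instances, no protocol beats plain accelerated gradient descent by more than $O(\ell)$.

**Corollary 3 (separation).** Assume only (2), with $\bar\delta\ge\mu$ and $s=m$. In the range of Theorem 2, general clients need
$$\Omega\Bigl(\frac{m^{1/4}}{\log m}\sqrt{\frac{\bar\delta}\mu}\log\frac1\epsilon\Bigr)$$
rounds. Strongly convex clients and quadratic clients need only $O(\sqrt{\bar\delta/\mu}\log(1/\epsilon))$.

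This follows from Section 4 and from (3) with $\delta_a=\sqrt m\,\bar\delta$.

**Proof idea.** The hard chain runs along a secret path in a $Q$-ary tree. Earlier constructions hide a link by withholding it from many clients, which makes $\bar\delta$ at least of the order of the link's curvature. Our links have curvature up to $\sqrt m\,\bar\delta$, so almost every client must reproduce them at every point. Four steps reconcile this with secrecy.

1. *Candidates.* At each fork, a client sees $Q$ equally likely continuations. They separate at angles that double from $\bar\delta/\delta_a$ to order one, which takes $O(\ell)$ links.
2. *Voting.* At a point $x$, the client follows the candidate favored by a weighted vote of the coordinates of $x$. The vote includes directions that other clients might consider possible, directions that those clients might attribute to others, and so on. For every link and every $x$, only $O(1)$ clients go wrong. This gives the factor $m^{-1/2}$ in (2).
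3. *Repair.* The wrong clients can destroy convexity of the mean. The others cancel their error through a geometric series.
4. *Hiding.* We embed the construction randomly in polynomial dimension and add slight private noise. Each round then resolves at most one fork.

Appendices A and B give the proof.

## 6 Matching the bound under every cap

Wang's anchor term is $\sqrt{m/s}\sqrt{\delta_a/\mu}$. Accelerating inside each epoch, as well as across epochs, removes the factor $\sqrt{m/s}$.

**Theorem 4 (accelerated epochs).** Under (1)–(2), the method of Appendix C reaches expected gap $\epsilon\Delta_0$ in
$$O\Bigl(\Bigl[\frac ms+\frac ms\sqrt{\frac{\delta_1}\mu}+\sqrt{\frac{\delta_a}\mu}\Bigr]\log\frac1\epsilon\Bigr)$$
strict rounds. It needs neither convex clients nor a smoothness bound.

**Complexity map.** For $\delta_1\ge\mu$, Theorems 2 and 4 differ by at most $O(\ell)$. They agree up to constants if $s\le\sqrt m$ or $\delta_a=O(\bar\delta)$. The table treats the setting of Lin et al. (2023), where only (2) is assumed. Entries are multiples of $\sqrt{\bar\delta/\mu}\log(1/\epsilon)$.

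| Cap | Wang: zero-respecting lower bound | Wang: upper bound | Here: all protocols |
|---|---|---|---|
| $s\le\sqrt m$ | $m^{3/4}/s$ | $m^{3/4}/\sqrt s$ | $\Theta(m^{3/4}/s)$ |
| $s\ge\sqrt m$ | $\max\{1,m^{3/4}/s\}$ | $m^{3/4}/\sqrt s$ | $\Omega(m^{1/4}/\log m)$ and $O(m^{1/4})$ |

In this setting, raising the cap from $\sqrt m$ to $m$ saves at most a logarithmic factor.

## 7 Conclusion

Average similarity substitutes for a good master when the clients are convex or quadratic. For general clients it does not, even with unlimited local computation and arbitrary message content.

The factor $\ell$ remains undetermined. The constant $m_0$ and the exponent in the dimension are large, and we have not optimized them.

## Guide to the appendix

Appendix A builds the client functions in an auxiliary Hilbert space. Appendix B moves them to $\mathbb R^d$ and proves Theorem 2. Appendix C proves Theorem 4 and has its own notation. Throughout, $C$ is an absolute constant that may change between occurrences.

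## A Sharing a convex chain

### A.1 Statement and parameters

**Proposition A.1 (shared chain).** There are absolute constants $n_0,C_0,C$ with the following property. Let $n\ge n_0$, $k\ge2$, $R\ge1$, $B\geq1$, and $\alpha>0$. Put
$$\eta=2^{1-k},\qquad \Pi=n2^kR(\alpha+1/\alpha)e^{kR\sqrt\alpha},$$
and let $d\ge\Pi^C\log(2B)$. There are a number $\Delta>0$, random $C^\infty$ functions $h_1,\dots,h_n$ on $\mathbb R^d$ with mean $\bar h$, and a random vector $q$, such that, with
$$\Phi(x)=\bar h(x)+\tfrac\alpha2\|x\|^2-\langle q,x\rangle,$$
properties 1–3 hold surely and property 4 holds.

1. $\nabla h_i(0)=0$, $\|\nabla^2h_i\|\le C_0$, and $\frac12\le\|q\|\le2$.
2. $\frac1n\sum_i\|\nabla^2(h_i-\bar h)(x)u\|^2\le C_0(\eta^2+1/n)\|u\|^2$ for all $x,u$.
3. $\Phi$ is $\alpha/2$-strongly convex, and $\Phi(0)-\min\Phi\le\Delta$.
4. Let $q$ be public and let client $i$ hold $h_i$. Every $R$-round full-participation protocol with $B$-bit replies has
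$$\Pr\Bigl\{\Phi(\hat x)-\min\Phi<\frac{\Delta}{1024k}e^{-12kR\sqrt\alpha}\Bigr\}\le\frac1{10}.$$

Write poly for any quantity bounded by $\Pi^C$. Such bounds do not depend on $B$, $d$, or the branching number $Q$ introduced below.

Let $\beta\le\min\{\eta,\alpha/10\}$ be an inverse polynomial, fixed in B.3. Let $J$ be the least integer with $n^{-J/2}\le\beta$. Set
$$r=16(1+1/\alpha),\qquad\tau=10^{-4}16^{-J}\eta\beta,\qquad K=\lceil32r^2/\tau^2\rceil.$$
Let $D\ge2J+2$ be the least integer with $2^{1-D}Kr^2\le\tau^2$. The quantities $n^J$, $1/\tau$, $K$, and $D$ are poly.

Fix three smooth functions, each a rescaling of a fixed profile.

- The *link function* $\phi$ is even and vanishes on $[-\beta,\beta]$. It has $0\le\phi''\le1$, with $\phi''=1$ outside $[-2\beta,2\beta]$. Hence $|\phi'(a)-a|\le2\beta$ and $|\phi'''(a)|\le C/(\beta+|a|)$.
- The *threshold* $\psi$ vanishes on $[-\tau,\tau]$ and equals $a^2$ outside $[-2\tau,2\tau]$. It has $0\le\psi(a)\le a^2$ and $|\psi''|\le C$.
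- The *step* $\zeta:\mathbb R\to[0,1]$ equals $0$ below $1/100$ and $1$ above $1/40$.

### A.2 Worlds, views, and switches

Let $\mathcal T$ be the following infinite bipartite tree. Its vertices are *worlds* $P$, each with a color in $[Q]$, and *views* $t$, each with a label in $[n]$. Every world has one neighbor of each label. Every view has one neighbor of each color. Automorphisms preserving colors and labels act transitively on the views with a given label.

For $1\le l\le k$, put $\theta_l=2^{l-k}$ and $\rho_l=\sqrt{1-\theta_l^2}$. A *site* of level $l$ is a family of unit vectors $(v_p)_{p\in\mathcal T}$ with $\langle v_p,v_{p'}\rangle=\rho_l^{\operatorname{dist}(p,p')}$. For adjacent $p,p'$, the first identity below defines $\xi_{pp'}$ and implies the second:
$$v_{p'}=\rho_lv_p+\theta_l\xi_{pp'},\qquad\xi_{p'p}=\theta_lv_p-\rho_l\xi_{pp'}.\tag{A.1}$$

To construct a site, assign orthonormal vectors to a root and to all edges directed away from it, then apply the first identity. Moving the root across an edge changes two of these vectors by an orthogonal transformation. So for every $p$, the vector $v_p$ and the vectors $\xi$ directed away from $p$ form an orthonormal basis. We call it the basis *rooted at $p$*. At level $k$ it is the family $(v_p)$ itself.

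For each word $u$ over $[Q]$ of length at most $2R+1$, take a unit vector $e_u$, called a *port*. For each word of length at most $2R$, take a *switch*. A switch has its own copy of $\mathcal T$ and has *ramps* numbered $0,\dots,Q$. Each ramp consists of sites $(v_p^l)$ of levels $l=1,\dots,k$. Ramp $0$ is attached to $e_u$, and ramp $b\geq1$ is attached to $e_{ub}$.

All ports and sites are mutually orthogonal, with one exception: **at worlds of color $b$, the level-$k$ vector of ramp $b$ equals that of ramp $0$.**

Each ramp has one *port link*, joining its port to level $1$, and $k-1$ *interior links*, joining consecutive levels. Every basis vector belongs to at most two links.

Put $\omega=(1-\eta^2+\eta^2/n)^{1/2}\ge\sqrt3/2$. Define the unit vectors
$$\hat v_P^1=\frac1{n\omega}\sum_{t\sim P}v_t^1,\qquad\hat v_P^l=v_P^l\quad(l\ge2).$$

Each switch $u$ independently draws a uniform color $b_u$ and fixes a *true world* $o$ of that color. Client $i$ receives the neighbor $t_i$ of $o$ with label $i$. The *true words* are $u_0=\emptyset$ and $u_{j+1}=u_jb_{u_j}$.

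Let $\mathcal H$ be the span of the ports and of all site vectors within distance $3D$ of the true worlds. The ports and the bases rooted at the true worlds give its *true basis*. Call $z\in\mathcal H$ *sparse* if its true coordinates have magnitude at most $2r$, and at most $K$ of them have magnitude above $\tau/4$.

### A.3 Almost every client votes correctly

Fix a link. It has one or two sites. Let $\theta$ be the largest of their values $\theta_l$, so each is at least $\theta/2$. Let $y_p$ and $y_{pp'}$ list the values $\langle v_p,z\rangle$ and $\langle\xi_{pp'},z\rangle$ over these sites. Apply $\psi$ to such a list by summing over its entries.

For adjacent $p,p'$, define
$$S_{pp'}=\sum_e2^{-j(e)}\psi(y_e),\qquad M_p=12\tau^2+\theta^2|y_p|^2+\sum_{p'\sim p}S_{pp'}.$$
The first sum runs over edges directed away from $p$ in the branch that begins with $pp'$. Here $j(e)$ is the distance from $p$ to the tail of $e$, and only edges with $j(e)\le D$ are included. The *vote* of a view for a neighboring world is
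$$\chi_{tP}=\zeta(S_{tP}/M_t).$$
For each $t$, all but at most $100$ votes vanish near any given point. In the rest of Appendix A, the vertices that index $M$, $\chi$, and the functions of A.4 lie within distance $2J+1$ of $o$.

**Lemma A.2 (voting).** Let $z$ be sparse.

(i) $M_{p'}\le4M_p$ for adjacent $p,p'$.

(ii) Suppose $M_P\ge24000\tau^2$. Then all but at most $2000$ views $t\sim P$ are *settled*: near $z$, $\chi_{tP}=1$ and all other votes of $t$ vanish.

*Proof.* The edges lost to truncation point away from $o$, so they are true coordinates. They contribute at most $2^{-D-1}K(2r)^2\le\tau^2$. Also $0\le|y|^2-\psi(y)\le8\tau^2$. Therefore
$$0\le|y_{pp'}|^2+\frac12\sum_{p''\sim p',\,p''\ne p}S_{p'p''}-S_{pp'}\le9\tau^2.\tag{A.2}$$

(i) By (A.1), both $\theta^2|y_{p'}|^2$ and $|y_{p'p}|^2$ are at most $2\theta^2|y_p|^2+2|y_{pp'}|^2$. Using (A.2) in both directions gives
$$M_{p'}\le12\tau^2+4\theta^2|y_p|^2+\frac12\sum_{p''\sim p,\,p''\ne p'}S_{pp''}+4(S_{pp'}+9\tau^2)\le4M_p.$$

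(ii) Put $c=1/2000$, so $12\tau^2\le cM_P$. All but at most $2000$ views have $S_{Pt}\le cM_P$. For such a view, (A.2) gives $|y_{Pt}|^2\le2cM_P$ and
$$\sum_{P'\ne P}S_{tP'}\le4cM_P\le M_t/125.$$
By (A.1), $|y_{tP}|^2\ge\frac18\theta^2|y_P|^2-|y_{Pt}|^2$. Applying (A.2) again,
$$S_{tP}\ge\frac18\theta^2|y_P|^2+\frac12\sum_{t'\ne t}S_{Pt'}-3cM_P\ge\Bigl(\frac{1-2c}8-3c\Bigr)M_P>\frac{M_t}{40}.$$
These ratios lie strictly inside the flat parts of $\zeta$, so the conclusion holds near $z$. $\square$

For a function $H$, define at the point $z$
$$[H]_p=\max\bigl\{|H|/M_p,\ \|\nabla H\|/\sqrt{M_p},\ \|\nabla^2H\|\bigr\}.$$
For sparse $z$, this changes by at most a factor $4$ between adjacent vertices.

By orthonormality, the nonnegative functions $S_{pp'}$ and $M_p$ have Hessians of norm at most $C$ everywhere. Their gradients therefore have norm at most $C\sqrt{M_p}$. It follows that $\|\nabla\chi_{tP}\|\le C/\sqrt{M_t}$ and $\|\nabla^2\chi_{tP}\|\le C/M_t$. Hence
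$$[\chi_{tP}H]_t\le C[H]_t.\tag{A.3}$$

### A.4 Shares and their repair

We define a convex target $F_P$ for each world, a default $F_t$ for each view, and a cutoff $\pi_P$.

For an interior link between levels $l$ and $l+1$, put
$$a_t=\langle v_t^l-v_t^{l+1},z\rangle,\qquad a_P=\langle\hat v_P^l-\hat v_P^{l+1},z\rangle,$$
$$F_t=\phi(a_t),\qquad F_P=\phi(a_P),\qquad\pi_P=1.$$
For a port link with port $e$, put
$$a_t=\langle e-v_t^1/\omega,z\rangle,\qquad a_P=\langle e-\hat v_P^1,z\rangle,$$
$$F_t=\phi(a_t),\qquad F_P=\frac1n\sum_{t\sim P}F_t,\qquad\pi_P=\zeta\Bigl(\frac{M_P}{\beta^2+a_P^2}\Bigr).$$
In both cases let
$$U_{tP}=\pi_P(F_P-F_t),\qquad V_{tP}=(1-\pi_P)(F_t-F_P).$$
Then $F_t+U_{tP}=F_P+V_{tP}$ and $\sum_{t\sim P}V_{tP}=0$.

**Lemma A.3.** $[U_{tP}]_P\le C$ and $\|\nabla^2V_{tP}\|\le C\eta$.

*Proof.* We use $|y_{Pt}|^2\le M_P$, $\theta^2|y_P|^2\le M_P$, $|\phi'(a)|\le|a|$, and $0\le\phi''\le1$.

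For an interior link, $V_{tP}=0$. By (A.1), $1-\rho_l\le\theta_l^2$, and $|1/\omega-1|\le C\eta^2$,
$$|a_P-a_t|\le C\theta\sqrt{M_P},\qquad\|\nabla(a_P-a_t)\|\le C\theta,\qquad|a_P|+|a_t|\le C\sqrt{M_P}/\theta.$$
The factors of $\theta$ cancel in the value and gradient of $F_P-F_t$. Its Hessian is bounded. This proves the claim for interior links.

For a port link, $|a_t-a_P|\le3\eta\sqrt{M_P}$ and $\|\nabla(a_t-a_P)\|\le C\eta$. The derivatives of $\pi_P$ vanish unless
$$40M_P\le\beta^2+a_P^2\le100M_P.$$
So $\|\nabla\pi_P\|\le C/\sqrt{M_P}$ and $\|\nabla^2\pi_P\|\le C/M_P$. On the support of $\pi_P$, every $|a_t|$ is at most $C\sqrt{M_P}$. There we have
$$|F_t-F_P|\le C\eta M_P,\qquad\|\nabla(F_t-F_P)\|\le C\eta\sqrt{M_P}.$$
This bounds $U_{tP}$. It also bounds by $C\eta$ the terms of $\nabla^2V_{tP}$ that differentiate $\pi_P$.

On the support of $1-\pi_P$, we have $40M_P\le\beta^2+a_P^2$. Thus $|a_t-a_P|\le\frac\eta2(\beta+|a_P|)$ for every $t\sim P$. The bound on $\phi'''$ gives $|\phi''(a_t)-\phi''(a_P)|\le C\eta$. Hence $\|\nabla^2(F_t-F_P)\|\le C\eta$ there. $\square$

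Starting from $E_P^0=F_P$, define
$$G_t^0=F_t+\sum_{P\sim t}\chi_{tP}U_{tP},\qquad G_t^j=\sum_{P\sim t}\chi_{tP}E_P^j\quad(j\ge1),$$
$$E_P^{j+1}=E_P^j-\frac1n\sum_{t\sim P}G_t^j.$$
The *share* of view $t$ is $G_t=\sum_{j<J}G_t^j$. Its definition does not refer to the true world.

**Lemma A.4 (sharing).** At every sparse $z$, we have $\|\nabla^2G_t\|\le C$ for $t\sim o$, and
$$\frac1n\sum_{t\sim o}\|\nabla^2(G_t-F_o)\|^2\le C\Bigl(\eta^2+\frac1n\Bigr),\qquad\Bigl[\frac1n\sum_{t\sim o}G_t-F_o\Bigr]_o\le\beta.$$

*Proof.* First suppose that some world within distance $2J$ of $o$ has $M_P<24000\tau^2$. Lemma A.2(i) and the choice of $\tau$ give $M_p\le\eta^2\beta^2/200$ at all vertices in use. For an interior link, every $F_p$ then vanishes near $z$. For a port link, every $\pi_P$ does. In both cases $G_t=F_o+V_{to}$ near $z$, and Lemma A.3 gives the claims.

Otherwise, Lemma A.2(ii) applies at all these worlds. Consider
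$$G_t^0-F_P-V_{tP}=\sum_{P'\sim t}\chi_{tP'}U_{tP'}-U_{tP}.$$
This vanishes near $z$ if $t$ is settled. For every $t$, its $[\cdot]_P$ is at most $C$, by (A.3) and Lemma A.3. Since $\sum_tV_{tP}=0$, we get $[E_P^1]_P\le C/n$.

For $j\ge1$, write $E_P^{j+1}=\frac1n\sum_t(E_P^j-G_t^j)$. Settled views again contribute nothing. Therefore
$$[E_P^{j+1}]_P\le\frac Cn\max_{\operatorname{dist}(P,P')\le2}[E_{P'}^j]_{P'}.$$
By induction, $[E_P^j]_P\le(C/n)^j$ within distance $2(J-j)$ of $o$. Choose $n_0$ so that $C/n\le n^{-1/2}\le\frac12$. Telescoping gives $\frac1n\sum_tG_t-F_o=-E_o^J$, which proves the last claim.

Finally, the terms $G_t^j$ with $j\ge1$ have total Hessian norm at most $C/n$. So $\|\nabla^2(G_t-F_o)\|\le C(\eta+1/n)$ for settled views. It is at most $C$ for the remaining views, of which there are at most $2000$. $\square$

Let $\mathcal G_i$ be the sum of the shares $G_{t_i}$ over all links, and let $\bar{\mathcal G}$ be the mean over $i$. Each basis vector belongs to at most two links. So for matrices $H_\lambda$ supported on the coordinates of links $\lambda$,
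$$\Bigl\|\sum_\lambda H_\lambda u\Bigr\|^2\le2\sum_\lambda\|H_\lambda\|^2\|u_\lambda\|^2,\qquad\sum_\lambda\|u_\lambda\|^2\le2\|u\|^2,$$
where $u_\lambda$ is the projection of $u$ on those coordinates. Every $F_o$ is convex, and variance is at most the second moment about any center. Lemma A.4 thus gives, at sparse points,
$$\|\nabla^2\mathcal G_i\|\le C,\qquad\nabla^2\bar{\mathcal G}\succeq-2\beta I,\qquad\frac1n\sum_i\|\nabla^2(\mathcal G_i-\bar{\mathcal G})u\|^2\le C\Bigl(\eta^2+\frac1n\Bigr)\|u\|^2.\tag{A.4}$$

## B Embedding and round elimination

### B.1 Passing to polynomial dimension

Let $O_i$ have as columns the ports and, for each switch, the basis vectors rooted at $t_i$ within distance $2D$. List duplicates once, and index the vectors by site and by the colors and labels along the path from $t_i$. These columns are orthonormal. Each involves at most two true basis vectors, and each true basis vector occurs in at most two columns.

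By the symmetry of $\mathcal T$,
$$\mathcal G_i(z)=g_i(O_i^\top z)$$
for a fixed smooth function $g_i$ that does not depend on the colors $b_u$.

**Lemma B.1 (few active coordinates).** Let $z$ be sparse and $\|c-O_i^\top z\|_\infty\le\tau/8$. Near $c$, the function $g_i$ depends on only poly coordinates. Its partial derivatives of order at most three at $c$ are bounded by poly.

*Proof.* We have $\|c\|_\infty\le3r$, and at most $2K$ entries have magnitude above $\tau/2$. If a link has no such entry, every argument of $\phi$ in its share has magnitude at most $3(2J+2)\tau<\beta$. That share vanishes near $c$. At most $4K$ links remain.

Expand the recursion for one such link. Each view has at most $100$ votes that do not vanish near $c$, and each world has $n$ neighbors. So at most $(Cn)^J$ terms remain. Each is a product of at most $J+1$ votes or cutoffs, all in $[0,1]$, with one function $F_p$.

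For a root $p$ occurring here, all but $O(J)$ of the linear forms in $M_p$ are coordinates of $c$. At most $2K$ of those are active. Each remaining form, and each form in $F_p$, involves $O(nJ)$ coordinates with bounded coefficients. All denominators are at least $\tau^2$. The product and chain rules now give the claim. $\square$

Let $\Gamma:\mathcal H\to\mathbb R^d$ have independent $N(0,I/d)$ columns in the true basis. Put $X_i=\Gamma O_i$ and
$$Y_i=\sqrt{1-\sigma^2}\,X_i+\sigma X_i',$$
where the $X_i'$ are fresh independent Gaussian matrices with the same column law. Port columns are left unchanged and are public. Client $i$ is given $Y_i$.

The numbers $\sigma$ and $\nu$ are sufficiently small inverse polynomials, chosen after $\beta$. Let $\mathcal E$ be the event that all entries of $\Gamma^\top\Gamma-I$ have magnitude at most $\nu$ and all noise columns have norm at most $2$. By Gaussian concentration and a union bound, $\Pr(\mathcal E)\ge\frac12$ once
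$$d\ge C\nu^{-2}\log(n\dim\mathcal H).$$
We will take $Q=\mathrm{poly}\cdot B$. Since $\log\dim\mathcal H\le C(R+D)\log(knQ)$, the dimension in Proposition A.1 suffices.

Assume $\mathcal E$, and let $\|x\|\le r$. On any $j$ true coordinates, $\Gamma$ has squared norm at most $1+j\nu$. If $K+1$ entries of $\Gamma^\top x$ had magnitude above $\tau/4$, we would get $(K+1)\tau^2/16\le2r^2$, contradicting the choice of $K$. So $\Gamma^\top x$ is sparse.

By Lemma B.1, the matrices $\nabla^2\mathcal G_i(\Gamma^\top x)$ are supported on a common set of poly coordinates. On that set $\Gamma$ has squared norm at most $2$. So (A.4) transfers to the functions $g_i(X_i^\top x)$, with larger constants and with $-4\beta$ in place of $-2\beta$.

Now move linearly from $X_i$ to $Y_i$. Each column moves by at most $4\sigma$, so Lemma B.1 applies along the whole path. Differentiating along it shows that the Hessian in $x$ changes by at most $\mathrm{poly}\cdot\sigma\le\beta$. Thus $g_i(Y_i^\top x)$ satisfies (A.4) on the ball of radius $r$, with lower bound $-5\beta\ge-\alpha/2$.

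To extend these bounds to $\mathbb R^d$, set
$$h_i(x)=\kappa(x)\,g_i(Y_i^\top x)+W(x),\qquad q=\Gamma e_\emptyset.$$
Here $\kappa$ is a rescaled smooth cutoff, equal to $1$ for $\|x\|\le r/4$ and to $0$ for $\|x\|\ge r/2$. Each $g_i$ vanishes near $0$. Integrating the Hessian bounds along rays therefore shows that $\kappa$ changes the first and third bounds of (A.4) only by constant factors. Let $C_1$ be the resulting bound on each Hessian.

The common term $W$ is smooth and convex, with bounded Hessian. It vanishes for $\|x\|\le r/8$ and has $\nabla^2W\succeq C_1I$ for $\|x\|\ge r/4$. A constant multiple of the link function at scale $r/8$, applied to $\|x\|$, has these properties. This proves properties 1 and 2, and the strong convexity in property 3.

### B.2 One round per switch

We use the Gaussian strong data-processing inequality. Let $X,X'$ be independent standard Gaussian vectors and $Y=\sqrt{1-\sigma^2}X+\sigma X'$. If $X-Y-Z$ is a Markov chain, then
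$$I(Z;X)\le(1-\sigma^2)I(Z;Y).\tag{B.1}$$
This is entropy decay for the Ornstein–Uhlenbeck semigroup, applied to the law of $Y$ given $Z$ (Bakry et al., 2014, Chapter 5).

We do not condition on $\mathcal E$ in this subsection. Treat the ports as public coins. Different switches then have independent data. For each single client, the data of a switch have independent Gaussian entries whatever its color.

**Lemma B.2 (round elimination).** Suppose the clients write $B$ bits each on a public board in each of $R$ simultaneous rounds. A list of at most $K$ words is then formed from the board and the public coins. In a tree with at least $R+1$ layers of switches, the list contains $u_{R+1}$ with probability at most
$$\frac KQ+Rn\sqrt{\frac B{\sigma^2Q}}.$$

*Proof.* The case $R=0$ is immediate. For $R\ge1$, fix the coins and let $Z_i$ be client $i$'s first message. Write $X_i^c,Y_i^c$ for its clean and noisy data in subtree $c$, and use the superscript $-c$ for the other subtrees. Write $Y_i^\emptyset$ for its data at the root.

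Fix $i$, omit it from the notation, and condition all informations on $Y^\emptyset$. Let $X=(X^c)_c$. Given $X^{-c}$, the variables $X^c-Y^c-Z$ form a Markov chain. The chain rule and (B.1) give
$$\begin{aligned}I(Z;Y^c\mid X^{-c})&=I(Z;X^c\mid X^{-c})+I(Z;Y^c\mid X)\\&\le(1-\sigma^2)I(Z;Y^c\mid X^{-c})+I(Z;Y^c\mid X).\end{aligned}$$
The $Y^c$ are independent given $X$. Hence
$$\sum_cI(Z;Y^c\mid X^{-c})\le\sigma^{-2}H(Z)\le B/\sigma^2.$$

The root color $b$ is uniform and independent of this client's clean and noisy data. Compare two laws of $Z_i$:

- its law given $(b,Y_i^\emptyset,X_i^{-b},Y_i^b)$;
- its law given only $(b,Y_i^\emptyset,X_i^{-b})$.

By Pinsker's inequality, their expected total variation distance is at most $\sqrt{B/(\sigma^2Q)}$.

We now build an $(R-1)$-round protocol for a tree with one fewer layer. The clients place their input in subtree $b$ and proceed as follows.

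1. They publicly sample $b$, all root data, and the colors and clean data of the other subtrees.
2. They publicly sample the $Z_i$ independently from the second law.
3. Client $i$ privately samples $Y_i^{-b}$ from its conditional law given $(b,Y_i^\emptyset,X_i^{-b},Y_i^b,Z_i)$, choosing arbitrarily if that message is impossible.
4. They run rounds $2,\dots,R$, keep the listed words that start with $b$, and delete that letter.

In the original experiment, condition on the data of step 1 and on the instance in subtree $b$. The pairs $(Z_i,Y_i^{-b})$ are then independent over $i$, because the noise is private. The two experiments therefore differ only in the laws of the $Z_i$. Their total variation distance is at most $n\sqrt{B/(\sigma^2Q)}$. Induction completes the proof. $\square$

Choose $Q=\mathrm{poly}\cdot B$ so that the bound in Lemma B.2 is at most $1/20$.

### B.3 Completing the proof of Proposition A.1

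Follow the true words. In each switch $u$, start at its port, ascend ramp $0$ along the vectors $\hat v_o^l$, and descend ramp $b_u$. The two ramps share their top vector. This gives an orthonormal path $w_0,\dots,w_N$, where $w_0=e_\emptyset$ and $N=2k(2R+1)$.

Let $(z_0,\dots,z_N)$ minimize
$$\frac\alpha2\sum_jz_j^2+\frac12\sum_{j<N}(z_j-z_{j+1})^2-z_0.$$
The stationarity equations give $\alpha\sum_jz_j=1$ and $z_j\propto\cosh(\vartheta(N+\frac12-j))$, where $2\cosh\vartheta=2+\alpha$. So the $z_j$ are positive and decreasing. Since $\vartheta\le\sqrt\alpha$,
$$z_0\ge\frac1{\alpha(N+1)},\qquad z_N\ge e^{-N\sqrt\alpha}z_0.\tag{B.2}$$
In particular, $1/z_N$ is poly. The point $z^\circ=\sum_jz_jw_j$ has norm at most $1/\alpha$ and is sparse.

*Locating the minimizer.* Every link off the path has zero coordinates at $z^\circ$, so its shares vanish nearby. For a port link on the path, the symmetry of $\hat v_o^1$ gives $a_t=a_o$ at $z^\circ$ for all $t\sim o$. Thus every link on the path has $\nabla F_o=\phi'(a_o)\nabla a_o$ at $z^\circ$. Lemma A.4 and $|\phi'(a)-a|\le2\beta$ give
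$$\|\nabla\bar{\mathcal G}(z^\circ)+\alpha z^\circ-w_0\|\le CNr\beta.$$

Assume $\mathcal E$ and put $x^\circ=\Gamma z^\circ$, so $\|x^\circ\|<r/8$. We have
$$\|Y_i^\top x^\circ-O_i^\top z^\circ\|_\infty\le\mathrm{poly}\cdot(\sigma+\nu).$$
Applying Lemma B.1 along the segment between these two vectors yields
$$\|\nabla\Phi(x^\circ)\|\le CNr\beta+\mathrm{poly}\cdot(\sigma+\nu).$$
Choose $\beta$, and then $\sigma$ and $\nu$, to make this at most $\alpha z_N/32$, with $\beta\le z_N$ and $\nu\|z^\circ\|_1\le z_N/8$. Strong convexity puts the minimizer $x^\star$ within $z_N/16$ of $x^\circ$. Every port $w_j$ on the path therefore satisfies
$$|\langle\Gamma w_j,x^\star\rangle-z_j|\le z_N/4.\tag{B.3}$$
By convexity, $\Phi(0)-\Phi(x^\star)\le\langle q,x^\star\rangle\le2z_0$. Setting $\Delta=2z_0$ proves property 3.

*Decoding the path.* Suppose that
$$\|\hat x-x^\star\|^2<(R+1)z_N^2/32.\tag{B.4}$$
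There are $R+1$ true ports whose words have length at least $R+1$. At least one has $\langle\Gamma e_u,\hat x\rangle\ge z_N/2$. Otherwise (B.3) would give $2\|\hat x-x^\star\|^2\ge(R+1)z_N^2/16$. Also $\|\hat x\|\le r$, so by sparsity at most $K$ ports reach this value.

List the length-$(R+1)$ prefixes of the ports that reach it, returning an empty list if there are more than $K$. Under $\mathcal E$ and (B.4), this list contains $u_{R+1}$.

A server without data can be simulated from a public board, with default replies on inputs for which the protocol is undefined. Lemma B.2 shows that (B.4) has probability at most $1/10$ given $\mathcal E$. When (B.4) fails, strong convexity and (B.2) give
$$\Phi(\hat x)-\Phi(x^\star)\ge\frac{\alpha(R+1)z_N^2}{128}\ge\frac{(R+1)z_0}{128(N+1)}e^{-2N\sqrt\alpha}\ge\frac\Delta{1024k}e^{-12kR\sqrt\alpha}.$$
The last step uses $N+1\le4k(R+1)$ and $N\le6kR$. The distribution conditioned on $\mathcal E$ has all four properties. $\square$

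### B.4 Proof of Theorem 2

For the choices of $k$ and $\alpha$ below, $k\le C\ell$ and $k\sqrt\alpha\le C$. Set
$$R=\Bigl\lfloor\frac{\log(1/\epsilon)}{24k\sqrt\alpha}\Bigr\rfloor.$$
If $\epsilon\le c/\ell^2$ with $c$ small, then $R\ge1$ and the threshold in property 4 is at least $10\epsilon\Delta$. Also $\Pi\le(m\delta_a/(\mu\epsilon))^C$.

A protocol with expected gap at most $\epsilon\Delta$ on this distribution must use more than $R/2$ rounds in expectation. Otherwise, stop it after $R$ rounds. By Markov's inequality it would have gap below $10\epsilon\Delta$ with probability at least $1-\frac1{10}-\frac12$, contradicting property 4.

*Proof of (3).* Take $n=m-1$, $L=c'\delta_a$, and $\alpha=2\mu/L$. Let $k\ge2$ be the least integer with $\eta\le\bar\delta/\delta_a$. Since $\bar\delta\ge\mu$ and $\delta_a\ge\mu$,
$$k\sqrt\alpha\le C\log(2+\delta_a/\mu)\sqrt{\mu/\delta_a}\le C.$$
Put
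$$f_a(x)=\mu\|x\|^2-L\langle q,x\rangle,\qquad f_i=f_a+\frac mnLh_i\quad(i\ne a).$$
Then $f=L\Phi$ is $\mu$-strongly convex. Its anchor deviation is at most $C_0L$. By properties 1 and 2, its average deviation is at most $CL(\eta+m^{-1/2})$. Both (1) and (2) hold for a small absolute $c'$. The inequality $\bar R>R/2$ gives (3).

*Proof of (4).* Take $n=n_0$, $k=2$, $L=\delta_1/C_0$, and $\alpha=2\mu/L$. Form $G=\lfloor(m-1)/n_0\rfloor$ groups of non-anchor clients. Give the groups independent instances $\Phi_j$ on orthogonal coordinate blocks $x_j$.

Every client receives $\mu\|x\|^2-L\sum_j\langle q_j,x_j\rangle$. Member $i$ of group $j$ also receives $(m/n_0)Lh_{j,i}(x_j)$. Then $f=L\sum_j\Phi_j(x_j)$, plus the regularizer on any unused coordinates. The anchor deviation is at most $C_0L\le\delta_a$. The average deviation is at most $C_0L\sqrt m\le\bar\delta$.

To solve a single instance, place it in a uniformly random group and let the server simulate the other clients. Its expected gap is at most $\epsilon\Delta$. The expected number of rounds that contact its group is at most $s\bar R/G$. Hence $s\bar R/G>R/2$, which gives (4).

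Finally, the rescaling $f_i(x)\mapsto t^2f_i(x/t)$ preserves all Hessian bounds and relative gaps. A deterministic choice of $t$ normalizes each family. $\square$

## C Proof of the upper bound

### C.1 One accelerated epoch

Put
$$T=\lceil m/s\rceil,\qquad\lambda=\max\{2\delta_a,\,4\bar\delta\sqrt{T^3/s}\},\qquad a_t=\frac t{2\lambda},\qquad A_t=\frac{t(t+1)}{4\lambda}.$$
An epoch from $w$ first collects every $\nabla f_i(w)$. For a fresh uniform $s$-cohort $S$, the estimator
$$\hat g(x)=\nabla f(w)+\frac1s\sum_{i\in S}[\nabla f_i(x)-\nabla f_i(w)]$$
is unbiased. By (2), its variance is at most $\bar\delta^2\|x-w\|^2/s$.

Starting from $x_0=z_0=w$, compute for $t=1,\dots,T$
$$\begin{aligned}y_t&=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t,\\x_t&=\arg\min_x\ f_a(x)+\langle\hat g(y_t)-\nabla f_a(y_t),x\rangle+\tfrac\lambda2\|x-y_t\|^2,\\z_t&=z_{t-1}-a_t\hat g(x_t).\end{aligned}$$
The subproblem is strongly convex by (1). A step uses two cohort rounds and two anchor rounds, so the epoch costs $5T$ rounds. With $\bar A=\frac1T\sum_tA_t\ge T^2/(12\lambda)$, return
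$$\bar x=\frac1{T\bar A}\sum_tA_tx_t,\qquad v=\frac1{T\bar A}\sum_t(w-z_t).$$

**Lemma C.1.** For every fixed $u$,
$$\mathbb E\bigl[f(\bar x)+\langle v,u-w\rangle+\tfrac{\bar A}4\|v\|^2\bigr]\le f(u).$$

*Proof.* Let $d_t=x_t-y_t$ and $p_t=\nabla f(x_t)$. Let $e_t$ and $e_t'$ be the estimator errors at $y_t$ and $x_t$. Optimality and (1) give $\|p_t+\lambda d_t\|\le\frac\lambda2\|d_t\|+\|e_t\|$. Squaring,
$$\langle p_t,d_t\rangle\le-\frac{\|p_t\|^2}{2\lambda}-\frac\lambda4\|d_t\|^2+\frac{\|e_t\|^2}\lambda.$$
Convexity of $f$ gives
$$A_tf(x_t)-A_{t-1}f(x_{t-1})-a_tf(u)\le A_t\langle p_t,d_t\rangle+a_t\langle p_t,z_{t-1}-u\rangle.$$
Add the expected change in $\frac12\|z_t-u\|^2$, use $a_t^2\le A_t/\lambda$, and telescope. With $Z_t=\mathbb E\|z_t-w\|^2$ and $D_t=\sum_{j\le t}\lambda A_j\mathbb E\|d_j\|^2$, we obtain
$$\mathbb E[A_t(f(x_t)-f(u))+\langle z_t-w,w-u\rangle]+\tfrac12Z_t+\tfrac14D_t\le\mathcal N,\tag{C.1}$$
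where
$$\mathcal N=\frac{A_T\bar\delta^2}{\lambda s}\sum_{j\le T}\mathbb E\bigl(\|x_j-w\|^2+\|y_j-w\|^2\bigr).$$

The recursion gives $A_t(x_t-w)=\sum_{j\le t}[a_j(z_{j-1}-w)+A_jd_j]$. The same formula holds for $y_t$ with the term $A_td_t$ omitted. By Cauchy–Schwarz, both $\mathbb E\|x_t-w\|^2$ and $\mathbb E\|y_t-w\|^2$ are at most
$$2\sum_{j\le t}\frac{a_j}{A_t}Z_{j-1}+4D_t.$$
Since $\sum_{t\ge j}a_j/A_t\le2$ and $A_T\le T^2/(2\lambda)$,
$$T\mathcal N\le\frac{4T^3\bar\delta^2}{\lambda^2s}\sum_t(Z_t+D_t)\le\frac14\sum_t(Z_t+D_t).$$
Sum (C.1) over $t$, absorb this term, and apply Jensen's inequality. $\square$

### C.2 The outer loop

Put $b_j=j\bar A/4$ and $B_j=\sum_{i\le j}b_i$. Start from $V_0=X_0$. At step $j$, run an epoch from $(B_{j-1}X_{j-1}+b_jV_{j-1})/B_j$. Call its output $(X_j,v_j)$, and set $V_j=V_{j-1}-b_jv_j$.

Apply Lemma C.1 conditionally, with $u=X_{j-1}$ and $u=x^\star$, weighted by $B_{j-1}$ and $b_j$. Since $b_j^2/2\le B_j\bar A/4$, the potential
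$$\mathbb E\bigl[B_j(f(X_j)-f^\star)+\tfrac12\|V_j-x^\star\|^2\bigr]$$
does not increase. By strong convexity,
$$\mathbb Ef(X_j)-f^\star\le\frac{8\,(f(X_0)-f^\star)}{\mu\bar Aj^2}.$$
The expected gap halves after $\lceil4/\sqrt{\mu\bar A}\rceil$ epochs. The number of rounds this takes is
$$O\Bigl(T+\sqrt{\frac\lambda\mu}\Bigr)=O\Bigl(\frac ms+\sqrt{\frac{\delta_a}\mu}+\frac{m^{3/4}}s\sqrt{\frac{\bar\delta}\mu}\Bigr).$$
Restarting $\lceil\log_2(1/\epsilon)\rceil$ times proves Theorem 4 when $\delta_a\ge\bar\delta/\sqrt m$.

When $\delta_a<\bar\delta/\sqrt m$, take $T=1$ and $\lambda=2\delta_a$, and compute exact gradients by full passes. Lemma C.1 then holds with $\mathcal N=0$. Each halving costs $O(\frac ms(1+\sqrt{\delta_a/\mu}))$ rounds. $\square$
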